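\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\ADNB}{\textbf{ADNB}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{Rational Convex Programs and Bargaining Games:\\
A Classification of the Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concave quadratic functions, and the objective of a 2-player Nash bargaining game, have rational maximizers of polynomial size over every rational polytope. We determine all analytic objectives with this property. Apart from those whose level sets are flat, there are two kinds: quadratic functions, up to a projective change of variables and a monotone transformation, and 2-player objectives whose demand function is a rational function. Thus in three or more variables, quadratic programming is essentially the only strictly convex example.

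We also determine all separable, strictly concave objectives that are rational over linear markets with four or more players. There is one family for each nonzero integer, and the logarithmic and quadratic programs correspond to $1$ and $-1$. Finally, addressing a question of Vazirani, we show that a 2-player bargaining game that is rational for all disagreement points has no curved analytic arc on its Pareto frontier.
\end{abstract}

\section{Introduction}
\label{sec.intro}

A linear program with rational data has a rational optimal solution, and exact algorithms for it rest on this fact. A nonlinear convex program usually has none. The exceptions include some of the most useful programs of mathematical economics, beginning with that of Eisenberg and Gale \cite{EG} for the linear Fisher market. Vazirani \cite{Va10} named them {\em rational convex programs} and singled out two classes, those with a quadratic objective and those whose objective involves logarithms. Further examples have been found one at a time, e.g., \cite{DGV,Va25}.

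In most of the logarithmic examples, rationality depends on the special form of the constraints. The case of 2 players is different. Building on \cite{CDV}, Vazirani \cite{Va09} showed that the bargaining objective
\[ w_1\log(v_1-c_1)+w_2\log(v_2-c_2) \]
has a rational maximizer over {\em every} rational polytope. For 3 players this fails \cite{JV}. So Nash's objective for 2 players shares with quadratic functions the property of being rational whatever the linear constraints are.

Our main result, Theorem \ref{thm.main}, lists all objectives with this property, among all real-analytic, quasi-concave functions without critical points. Those with flat level sets are always maximized at a vertex. Each of the others is either
\begin{itemize}
\item a function with the same level surfaces as $q/\ell^2$, where $q$ is quadratic and $\ell$ is affine, or
\item a function of only two utilities, whose best point on a line is a rational function of the line.
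\end{itemize}
The first class is quadratic programming in projective coordinates. The second contains Nash's objective and is infinite-dimensional. Thus the gap between 2 and 3 players has nothing to do with the logarithm. For 2 players there is a large supply of rational bargaining solutions, and for 3 players, every strictly concave replacement for Nash's objective fails unless it is of the quadratic kind.

Our second result concerns restricted constraints. The basic family here is that of the linear market, which underlies both the Eisenberg-Gale program and the game \ADNB\ of \cite{Va10}. Theorem \ref{thm.ADNB} shows that for 4 or more players, the separable, strictly concave objectives that are rational over these markets form exactly one family for each nonzero integer $\sigma$. The value $\sigma=1$ gives Nash and nonsymmetric bargaining, and $\sigma=-1$ gives quadratic programs. Every other value gives rational convex programs that lie outside both classes of \cite{Va10}; e.g., $\sigma=2$ includes the maximization of $\sum_i\sqrt{v_i}$.

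Our third result concerns nonlinear constraints. It is asked in \cite{Va09} whether some 2-player game that is not linear always has a rational solution. Theorem \ref{thm.curved} shows that if a game has rational solutions of polynomial size for all rational disagreement points, then every analytic arc of its Pareto frontier is straight. In this sense the answer is negative for all games written with polynomials, exponentials and logarithms. It is positive if the frontier may have infinitely many straight pieces.

We do not classify the objectives that are rational over other special families of constraints, such as the one in \cite{DGV}. Nonseparable objectives over linear markets also remain open.

The closest earlier classification that we know of goes in the other direction: Huh \cite{Huh} fixes a logarithmic objective and determines the varieties on which its critical point is a rational function of the weights. The algebraic degree of the optimum of a generic polynomial program is computed in \cite{NR}. Our proofs borrow three classical tools. To pass from rational values to rational formulas we use Schneider's method from transcendence theory (see \cite{Wal}, and \cite{BP,Sur} for related results), followed by Hilbert's irreducibility theorem. Lemma \ref{lem.form} is Jouanolou's classification of foliations of degree one \cite{Jou}, of which we include the short proof. The passage from straight Engel curves to power functions in Section \ref{sec.ADNB} goes back to Pollak \cite{Pol}. The new steps are those showing that rationality forces the hypotheses of these last two results, namely Lemmas \ref{lem.multiplier}, \ref{lem.K}, \ref{lem.degree} and \ref{lem.four}.

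\section{Bargaining Games and Rational Convex Programs}
\label{sec.games}

An {\em $n$-player bargaining game} is given by a compact convex set $\CN\subseteq\R_+^n$ of utility vectors and a disagreement point $c\in\CN$. It is {\em feasible} if some $v\in\CN$ exceeds $c$ in every coordinate. Given positive integer {\em clouts} $w_i$, the solution of a feasible game is the maximizer of $\sum_i w_i\log(v_i-c_i)$ over $\CN$ \cite{Nash,Kalai}. In the notation of \cite{Va09}, NB2 is the class of 2-player games whose constraints can be checked in polynomial time, and LNB2 is the subclass in which the constraints are linear.

\begin{theorem}[Vazirani \cite{Va09}]
\label{thm.Va}
The solution of a feasible game in LNB2 is rational, and is computable in polynomial time.
\end{theorem}

We now allow other functions in place of Nash's. An {\em objective} is a real-analytic, quasi-concave function $f$ on a nonempty open convex set $U\subseteq\R^n$ whose gradient is nowhere zero. Any nonconstant concave analytic function is an objective on each ball that avoids its unconstrained maximizers. We will use two standard facts about quasi-concave functions with nonzero gradient \cite{ADSZ}:
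\begin{enumerate}
\item A stationary point of $f$ on an affine subspace maximizes $f$ on the part of that subspace in $U$.
\item The Hessian of $f$ at $x$ is negative semidefinite on the hyperplane orthogonal to $\nabla f(x)$.
\end{enumerate}

The {\em size} of a list of rational numbers is the number of bits needed to write it. We call the objective $f$ {\em rational} if, over every nonempty polytope $\Pi\subset U$ given by rational linear inequalities, $f$ has a maximizer that is rational and of size polynomial in the size of the inequalities. This is the definition of \cite{Va10}, with the constraints as the only parameters. The polynomial may depend on $f$, and we assume nothing about the constants that occur in $f$.

Programs with auxiliary variables and nonlinear constraints reduce to this setting. Take a convex program in variables $(x,z)$, written with polynomials, exponentials and logarithms, and let $f(x)$ be its maximum when $x$ is held fixed. Then $f$ is concave, and by the analytic cell decomposition of \cite{DM} it is analytic on a dense open subset of the interior of its domain. Suppose the program stays rational whenever rational linear constraints on $x$ are added. Then $f$ is a rational objective on every ball in this subset on which $\nabla f\neq0$, and our classification applies to it piece by piece.

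\section{Flat, 2-Player and Quadratic Objectives}
\label{sec.classes}

The three classes are best described in homogeneous coordinates. Let $V=\R^{n+1}$, let $C\subset V$ be the cone of positive multiples of the points $(1,x)$ with $x\in U$, and define $F$ on $C$ by
\[ F(X_0,\ldots,X_n)=f(X_1/X_0,\ldots,X_n/X_0). \]
Affine functions and quadratic polynomials on $\R^n$ become linear and quadratic forms on $V$, and affine subspaces become linear subspaces. A subspace is {\em rational} if it is spanned by rational vectors. We write $\xi\cdot X$ for the value of $\xi\in V^*$ at $X$.

The differential $dF(1,x)\in V^*$ is the affine function $y\mapsto\nabla f(x)\cdot(y-x)$, which defines the tangent hyperplane of the level set through $x$. Let $H(X)$ be the Hessian of $F$. Since $F$ is homogeneous of degree $0$,
\begin{equation}
\label{eq.euler}
dF(\lambda X)=dF(X)/\lambda,\qquad dF(X)\cdot X=0,\qquad H(X)X=-dF(X)\neq0 .
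\end{equation}
The directions on which $F$ does not depend form the subspace
\[ K=\{Y\in V : dF(X)\cdot Y=0 \mbox{ for all } X\in C\}. \]
We have $K\subseteq\ker H(X)$ for every $X$, so $K\cap C=\emptyset$ by (\ref{eq.euler}).

We say that $f$ is {\em flat} if each of its level sets is locally a piece of a hyperplane.

We say that $f$ is a {\em 2-player objective} if there are linearly independent rational linear forms $\ell_0,\ell_1,\ell_2$ on $V$, and a nonzero triple $A$ of homogeneous polynomials of equal degree in $\Q[\xi_0,\xi_1,\xi_2]$, such that for every $X\in C$:
\begin{itemize}
\item[(i)] $dF(X)=\xi_0\ell_0+\xi_1\ell_1+\xi_2\ell_2$ for some $\xi=\xi(X)\in\R^3$, and
\item[(ii)] $A(\xi(X))$ is a multiple, possibly zero, of $\pi(X)=(\ell_0(X),\ell_1(X),\ell_2(X))$.
\end{itemize}
Condition (i) says that $f$ depends locally only on a point of the projective plane, i.e., on two ``utilities'' such as $\ell_1/\ell_0$ and $\ell_2/\ell_0$. Condition (ii) says that the best point on a line of this plane is a rational function of the line. In economic terms, the demand function is a rational function of prices and income.

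We say that $f$ is a {\em quadratic objective} if there are a rational quadratic form $q$ and a rational linear form $\ell$ with no zero in $C$, such that $d(q/\ell^2)$ is a nonzero multiple of $dF$ at every point of $C$. Writing $q(X)=X^TQX$ with $Q$ symmetric, we have
\begin{equation}
\label{eq.theta}
d(q/\ell^2)=\frac{2\,\theta(X)}{\ell(X)^3},\qquad\mbox{where}\quad \theta(X)=\ell(X)\,QX-q(X)\,\ell .
\end{equation}

\begin{lemma}
\label{lem.sufficient}
Flat, 2-player and quadratic objectives are rational.
\end{lemma}

\begin{proof}
Among the maximizers of $f$ over $\Pi$, choose one, $x$, that lies in a face of least dimension. Let $X=(1,x)$, and let $\Lambda\subseteq V$ be the subspace corresponding to the affine hull of this face. It is rational and has a description of polynomial size. Since $x$ is in the relative interior of the face, it is stationary on the affine hull and maximizes $f$ there. It is the only maximizer there. Otherwise $f$ would be constant on a segment from $x$, hence by analyticity along the whole line up to the boundary of the face, contrary to the choice of $x$.

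If $\dim\Lambda=1$, then $x$ is a vertex and we are done. So let $\dim\Lambda\geq2$. Then $f$ is not flat, because the face lies in the tangent hyperplane at $x$ and $f$ is not constant on it near $x$.

Let $f$ be quadratic. By (\ref{eq.theta}), a point $Z\in\Lambda\cap C$ is stationary on $\Lambda$ iff $Y^TQZ=0$ for all $Y\in\Lambda\cap\ker\ell$. Together with $Z\in\Lambda$ and $Z_0=1$, this is a rational linear system with exactly one solution in the open set $C$. So $X$ is its only solution, and has polynomial size.

Let $f$ be a 2-player objective. Since $\ker\pi\subseteq K$ and $X\notin K$, uniqueness of the maximizer implies that $\pi$ is injective on $\Lambda$. Since $dF(X)$ vanishes on $\Lambda$, it follows that $\pi(\Lambda)$ is the plane $\ker\xi(X)$. So $\xi(X)$ is a multiple of a rational vector $\xi^0$ of polynomial size. If $A(\xi^0)\neq0$, it gives the direction of $\pi(X)$, and hence gives $X$.

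If $A(\xi^0)=0$, we perturb. Fix a rational $\eta$, depending only on $f$, with $A(\eta)\neq0$. Extend $\Lambda$ to a subspace on which $\pi$ is bijective, and let $\Lambda_s$ be the preimage of $\ker(\xi^0+s\eta)$ in it. As $x$ is a strict maximizer, for small $s$ the function $F$ has a local maximizer $X_s$ on $\Lambda_s$, with $X_s\to X$. By (ii), $A(\xi^0+s\eta)$ is a multiple of $\pi(X_s)$. This is a nonzero polynomial in $s$, so its lowest nonzero coefficient is a multiple of $\pi(X)$. That coefficient is rational and of polynomial size.
\end{proof}

\section{Some Representative Objectives}
\label{sec.examples}

The first three examples below are 2-player objectives with $n=2$ and $(\ell_0,\ell_1,\ell_2)=(1,x_1,x_2)$.

\subsection{Nash's objective}
The best point for $w_1\log x_1+w_2\log x_2$ on the line $p_1x_1+p_2x_2=b$ is given by $x_i=w_ib/((w_1+w_2)p_i)$. So Lemma \ref{lem.sufficient} recovers the rationality asserted in Theorem \ref{thm.Va}.

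\subsection{Quasi-linear objectives}
Let $D\in\Q(p)$ be any rational function with negative derivative on an interval, and let $h'$ be its inverse function there. The best point for $h(x_1)+x_2$ on the line $px_1+x_2=b$ has $x_1=D(p)$. Since $D$ may have any degree, the 2-player objectives do not fit in a finite-dimensional family.

\subsection{Heron's objective}
Let $a,a'$ be rational points of the plane, and let $f(x)=-\|x-a\|-\|x-a'\|$ on a convex open set that misses the segment $aa'$. If $x$ is the best point on a line, then it is found by reflecting $a$ in the line and joining the image to $a'$. These are rational operations, so $f$ is rational. The same function in $\R^3$ is not, by Corollary \ref{cor.strict} below, since its level surfaces are confocal spheroids and these do not form a pencil $q-t\ell^2=0$.

\subsection{The Sharpe ratio}
Let $q$ be a positive definite rational quadratic form and $\ell$ a rational linear form. The ratio $\ell/\sqrt q$ is a quadratic objective on any convex open set on which it is positive and has no critical point.

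\section{From Rational Values to Rational Formulas}
\label{sec.formulas}

Rationality is a statement about one instance at a time. In this section we turn it into identities between functions.

\begin{lemma}
\label{lem.arith}
Let $g$ be real-analytic on a connected open subset of $\R^k$. Suppose that at every rational point $z$ of this set, $g(z)$ is rational and of size polynomial in the size of $z$. Then $g\in\Q(z_1,\ldots,z_k)$.
\end{lemma}

\begin{proof}
Fix $r\geq1+e(2e)^k$. After a substitution $z\mapsto z^0+\varepsilon z$ with $z^0$ and $\varepsilon$ rational, we may assume that the domain contains $[-1,1]^k$ and that $g$ extends holomorphically to a neighborhood of the closed polydisc of radius $r$. Let $\|\cdot\|$ be the maximum norm on this polydisc. For $N$ a power of 2, let $\Gamma_N=\{0,1/N,\ldots,(N-1)/N\}^k$. Below, $h(N)$ stands for a polynomial in $\log N$ that depends only on $g$ and may change from line to line.

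{\em An auxiliary polynomial.} Take $N$ large and $D=\lceil(2N^k)^{1/(k+1)}\rceil$. We look for a nonzero $P\in\Z[z,y]$, of degree less than $D$ in each variable, such that $\Phi(z)=P(z,g(z))$ vanishes on $\Gamma_N$. This gives $N^k$ linear equations in $D^{k+1}\geq2N^k$ unknowns. After clearing denominators, their coefficients are integers of absolute value at most $e^{Dh(N)}$. Siegel's lemma \cite{Wal} states that a homogeneous integer system with $u$ unknowns, at most $u/2$ equations and coefficients bounded by $B\geq1$ has a nonzero integer solution bounded by $uB$. So there is such a $P$ with $\|\Phi\|\leq e^{Dh(N)}$.

{\em Zeros make $\Phi$ small.} We claim that if $\Phi$ vanishes on $\Gamma_M$, then
\begin{equation}
\label{eq.small}
|\Phi|\leq2k\,e^{-M}\|\Phi\|\quad\mbox{on } [0,1]^k .
\end{equation}
Let $I_j$ be Lagrange interpolation in the variable $z_j$ at the nodes $0,1/M,\ldots,(M-1)/M$. In the maximum norm on $[0,1]^k$, the operator $I_j$ has norm at most
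\[ \sum_{i=0}^{M-1}\frac{M^{M-1}}{i!\,(M-1-i)!}=\frac{(2M)^{M-1}}{(M-1)!}\leq(2e)^M . \]
Hermite's contour integral for the interpolation error, taken on the circle of radius $r$, gives $|\Phi-I_j\Phi|\leq2(r-1)^{-M}\|\Phi\|$ on $[0,1]^k$. Since $I_1\cdots I_k\Phi=0$, we have $\Phi=\sum_jI_1\cdots I_{j-1}(\Phi-I_j\Phi)$, and (\ref{eq.small}) follows from the choice of $r$.

{\em Small values are zeros.} Suppose $\Phi$ vanishes on $\Gamma_M$ with $M\geq N$. At a point of $\Gamma_{2M}$, the value of $\Phi$ is a rational number with denominator at most $e^{Dh(M)}$. By (\ref{eq.small}), its numerator has absolute value at most $2k\,e^{-M+Dh(M)}$. Since $D=O(M^{k/(k+1)})$, this is less than 1 for all $M\geq N$ once $N$ is large enough. So $\Phi$ vanishes on $\Gamma_{2M}$. By induction it vanishes on a dense subset of $[0,1]^k$, and hence identically.

{\em The degree is one.} Replacing $P$ by a factor, we may assume that it is irreducible over $\Q$ and that $P(z,g(z))=0$ still holds. It has positive degree in $y$, so $P(1/t_1,\ldots,1/t_k,y)$ is irreducible in $\Q(t)[y]$. By Hilbert's irreducibility theorem \cite[Chapter 9]{Lang}, there are nonzero integers $t_i$ at which it specializes to an irreducible polynomial of the same degree. This polynomial has the rational root $g(1/t_1,\ldots,1/t_k)$. So $P$ has degree 1 in $y$.
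\end{proof}

The bound on the size was used only to prove that $g$ is algebraic. When the functions in question are known to be algebraic over $\Q$, the lemma and the theorems below hold without it.

For the rest of this section and the next, $f$ is a rational objective. Let $\Lambda\subset V$ be a subspace and $X=(1,x)\in\Lambda\cap C$. We call $X$ a {\em regular optimum} of $\Lambda$ if $dF(X)$ vanishes on $\Lambda$ and the restriction of the form $H(X)$ to $\Lambda$ has kernel exactly $\R X$. Equivalently, $x$ is stationary on the corresponding affine subspace and the Hessian of $f$ is negative definite along it. A regular optimum is a strict local maximizer of a quasi-concave function, so it is the only maximizer, and the only stationary point, of $f$ on this affine subspace.

\begin{lemma}
\label{lem.optimum}
Suppose the subspace cut out by independent forms $\xi_1^0,\ldots,\xi_k^0\in V^*$ has a regular optimum. Then all nearby forms $\xi_1,\ldots,\xi_k$ cut out a subspace with a regular optimum $X(\xi_1,\ldots,\xi_k)$, and its coordinates lie in $\Q(\xi_1,\ldots,\xi_k)$.
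\end{lemma}

\begin{proof}
By the implicit function theorem, the regular optimum persists and is an analytic function of the forms. Fix a rational box in $U$ with the original optimum in its interior. For rational forms, the optimum is the unique maximizer of $f$ over the polytope that they cut out of this box. So Lemma \ref{lem.arith} applies to each coordinate.
\end{proof}

The definition of rationality says nothing about dual variables, and $\nabla f$ may be transcendental. Even so, ratios of Lagrange multipliers can be recovered from the optimum.

\begin{lemma}
\label{lem.multiplier}
In Lemma \ref{lem.optimum}, let the forms be $\xi^0$ and $\eta^0$, where $\xi^0=dF(X^0)$ and $X^0$ is the regular optimum, and let the subspace have dimension at least 2. For $(\xi,\eta)$ near $(\xi^0,\eta^0)$, write
\begin{equation}
\label{eq.tau}
dF(X(\xi,\eta))=\lambda\,(\xi+\tau\eta),
\end{equation}
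where $\lambda>0$ and $\tau$ are analytic functions of $(\xi,\eta)$. Then $\tau\in\Q(\xi,\eta)$.
\end{lemma}

\begin{proof}
Some coordinate, say the $j$th, is nonconstant on all the affine subspaces in question. Fix $(\xi,\eta)$ and the corresponding values $X=(1,x)$ and $\tau$, and let $\zeta$ be the form $Y\mapsto Y_j-x_jY_0$. It vanishes at $X$ and is not a combination of $\xi$ and $\eta$.

For small $t$, the forms $\xi-t\tau\zeta$ and $\eta+t\zeta$ cut out a subspace that contains $X$ and on which $\xi+\tau\eta$ vanishes. So its optimum is still $X$. Differentiating at $t=0$ gives
\[ \partial_\eta X[\zeta]=\tau\,\partial_\xi X[\zeta], \]
where the two sides involve the derivatives of $X(\xi,\eta)$ in the direction $\zeta$ with respect to each argument. By Lemma \ref{lem.optimum}, both derivatives have coordinates in $\Q(\xi,\eta)$. It remains to see that $\partial_\xi X[\zeta]\neq0$. If it were zero, then differentiating (\ref{eq.tau}) with respect to $\xi$ in the direction $\zeta$ would express $\lambda\zeta$ as a combination of $\xi$ and $\eta$.
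\end{proof}

We will twice combine Lemma \ref{lem.multiplier} with the following consequence of Gauss's lemma:
\begin{quote}
$(*)$ \ An irreducible polynomial in $\Q[\xi,\eta,s]$ that has a root $s\in\Q(\xi,\eta)$ has degree 1 in $s$.
\end{quote}

\section{The Classification}
\label{sec.main}

Let $m$ be the largest rank of $H(X)$ for $X\in C$, and let $T(X)=\ker dF(X)$. By (\ref{eq.euler}), $T(X)$ is the orthogonal complement of $X$ for the form $H(X)$, and it contains $X$. If $Z\notin T(X)$, then $H(X)$ is nondegenerate on the plane spanned by $X$ and $Z$, and the orthogonal complement of this plane is a complement of $\R X$ in $T(X)$. Therefore
\begin{equation}
\label{eq.rank}
\rank H(X)=2+\rank H(X)|_{T(X)} .
\end{equation}
The form $H(X)|_{T(X)}$ is negative semidefinite. If $m=2$, it is always zero, so the level sets have no curvature and $f$ is flat. From now on, $m\geq3$.

\subsection{Removing the directions without curvature}

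In general, the kernel of the Hessian of a function can turn as the point moves. Rationality prevents this.

\begin{lemma}
\label{lem.K}
$K$ is a rational subspace of codimension $m$.
\end{lemma}

\begin{proof}
Let $K'$ be the span of the rational vectors in $K$. Then $\codim K'\geq\codim K\geq m$. Suppose, for contradiction, that $\codim K'\geq m+1$.

Consider the subspaces $V'$ of dimension $m+1$ that contain a point $X=(1,x)\in C$ with $\rank H(X)=m$ and $V'+\ker H(X)=V$. They form a nonempty open set, so we may choose one that is rational and satisfies $V'\cap K'=0$. The form $H(X)$ has rank $m$ on $V'$. Also, $dF(X)$ vanishes on $\ker H(X)$ by (\ref{eq.euler}), so it does not vanish on $V'$. Thus near $X$, the restriction $F'$ of $F$ to $V'$ comes from a rational objective in $m$ variables.

By (\ref{eq.rank}) applied to $F'$, the Hessian has rank $m-2$ on the $m$-dimensional space $\ker dF'(X)$. So this space has a subspace of dimension $m-1\geq2$ of which $X$ is a regular optimum. That subspace has codimension 2 in $V'$, and Lemma \ref{lem.multiplier} gives $\tau\in\Q(\xi,\eta)$ with
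\[ \xi+\tau\eta=dF'(\lambda X(\xi,\eta)). \]
The Jacobian of $dF'$ has rank at most $m$, so the same holds for the Jacobian of the left side. Hence the $m+1$ coordinates of $\xi+\tau\eta$ are algebraically dependent, and $G(\xi+\tau\eta)=0$ for some irreducible polynomial $G$ over $\Q$. The substitution $\xi\mapsto\xi+s\eta$ is an automorphism of $\Q[\xi,\eta,s]$, so $G(\xi+s\eta)$ is irreducible. Its degree in $s$ is $\deg G$. By $(*)$, $\deg G=1$.

Let $Z\in V'$ be near $X$. Take $\xi=dF'(Z)$, and take $\eta$ near $\eta^0$ with $\eta\cdot Z=0$. Then $X(\xi,\eta)=Z/Z_0$ and $\tau=0$, so $G(dF'(Z))=0$. Scaling $Z$ shows that $G$ has no constant term. Thus there is a nonzero rational vector $Y\in V'$ such that $dF(Z)\cdot Y=0$ for all $Z\in V'$ near $X$.

Near $X$, the map $dF$ has constant rank $m$, and $V'$ is transversal to its fibers because $V'+\ker H(X)=V$. So every value that $dF$ takes near $X$ is also taken at a nearby point of $V'$. Hence $dF(Z)\cdot Y=0$ on a neighborhood of $X$ in $V$, and by analyticity on all of $C$. This puts $Y$ in $V'\cap K'$, a contradiction.
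\end{proof}

Choose a rational complement $W$ of $K$ that contains a point $X^0=(1,x^0)\in C$ at which $H$ has rank $m$. Near $X^0$, the function $F$ is the composition of $F|_W$ with the projection along $K$. Moreover, $F|_W$ comes from a rational objective and its Hessian at $X^0$ is nonsingular. Through the end of Lemma \ref{lem.form} we work in $W$, which has dimension $m$, and write $F$ for $F|_W$.

\subsection{The demand function}

By (\ref{eq.rank}), $X^0$ is a regular optimum of the hyperplane $T(X^0)$. By Lemma \ref{lem.optimum}, the optimum $X(\xi)$ of a nearby hyperplane $\ker\xi$ is a rational function of $\xi\in W^*$, homogeneous of degree 0. Clearing denominators, we obtain homogeneous polynomials $A=(A_0,\ldots,A_{m-1})$ over $\Q$, of a common degree $\delta$ and with no common factor, such that
\begin{equation}
\label{eq.demand}
A(\xi)=A_0(\xi)\,X(\xi)\qquad\mbox{and}\qquad \xi\cdot A(\xi)=0 .
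\end{equation}
In particular, $A(dF(X))$ is a multiple of $X$ for all $X$ near $X^0$. Since $dF$ is a local diffeomorphism, this multiple is nonzero for generic $X$, and so the values of $A$ span $W$.

If $m=3$, this shows that $f$ is a 2-player objective. Indeed, take $\pi$ to be the projection along $K$. Condition (i) holds by the definition of $K$. Condition (ii) holds near $X^0$, and it extends to $C$ by analyticity, since $\pi(X)$ is never zero. From now on, $m\geq4$. The difference from the case $m=3$ is that subspaces of codimension 2 are no longer single points of the projective space, so they give a new condition.

\begin{lemma}
\label{lem.degree}
If $m\geq4$, then $\delta=2$.
\end{lemma}

\begin{proof}
Choose a subspace of $T(X^0)$ of dimension $m-2\geq2$ that contains $X^0$. It has $X^0$ as a regular optimum, so Lemma \ref{lem.multiplier} gives $\tau\in\Q(\xi,\eta)$. By (\ref{eq.tau}), $X(\xi,\eta)$ is also the optimum of the hyperplane $\ker(\xi+\tau\eta)$. Since it lies in $\ker\eta$, the polynomial
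\[ E(\xi,\eta,s)=\eta\cdot A(\xi+s\eta) \]
has the root $s=\tau$.

The polynomial $\eta\cdot A(\xi)$ is linear in $\eta$ and its coefficients have no common factor, so it is irreducible. Hence so is $E$. By (\ref{eq.demand}), $sE=-\xi\cdot A(\xi+s\eta)$, whose leading term in $s$ is $-s^\delta\,\xi\cdot A(\eta)\neq0$. So $E$ has degree $\delta-1$ in $s$, and $(*)$ gives $\delta=2$.
\end{proof}

\begin{lemma}
\label{lem.form}
If $m\geq4$, there are a nonzero rational vector $a$ and an invertible rational symmetric matrix $S$ such that
\begin{equation}
\label{eq.form}
A(\xi)=(\xi\cdot a)\,S\xi-(\xi^TS\xi)\,a .
\end{equation}
\end{lemma}

\begin{proof}
Consider the 1-form $\Omega=\sum_iA_i(\xi)\,d\xi_i$ on $W^*$. Let $Y(\xi)$ be the local inverse of $dF$, and let $F^*=F\circ Y$. Differentiating $\xi\cdot Y(\xi)=0$ gives $dF^*=-\sum_iY_i\,d\xi_i$. By (\ref{eq.demand}), locally $\Omega=\rho\,dF^*$ for an analytic function $\rho$. Hence $d\Omega=d\rho\wedge dF^*$, and the polynomial identity $d\Omega\wedge d\Omega=0$ holds everywhere.

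By Lemma \ref{lem.degree}, $d\Omega$ has linear coefficients. So its values form a rational linear space of decomposable elements of $\wedge^2W$. Each nonzero value determines a plane in $W$. Any two of these planes share a line, because the sum of the two values is decomposable. A family of planes that pairwise share a line either lies in a 3-dimensional space or has a line common to all its members.

Since $\Omega$ has quadratic coefficients and $\xi\cdot A(\xi)=0$, Cartan's formula shows that the contraction of $d\Omega$ with the radial vector field is $3\Omega$. So if the planes lay in a 3-dimensional space, the values of $A$ would too, which is impossible since $m\geq4$. Thus the planes have a common line. It is the intersection of two distinct rational planes of the family, so it is spanned by a rational vector $a$.

Choose rational coordinates in which $\xi\cdot a=\xi_0$. Then $d\Omega=d\xi_0\wedge\sum_{i\geq1}\beta_i\,d\xi_i$ for rational linear forms $\beta_i$. Since $d\Omega$ is closed, $\partial_j\beta_i=\partial_i\beta_j$ for $i,j\geq1$. So $d\Omega=d\xi_0\wedge dq^*$ for a rational quadratic form $q^*$, and contraction gives $3\Omega=\xi_0\,dq^*-2q^*d\xi_0$. This is (\ref{eq.form}), with $q^*(\xi)=\frac32\xi^TS\xi$.

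It remains to make $S$ invertible. A vector $\zeta$ with $S\zeta=0$ and $\zeta\cdot a=0$ annihilates all values of $A$, so it is zero. Suppose $S\zeta=0$ for some $\zeta\neq0$; then $\zeta\cdot a\neq0$. If $(S+aa^T)\eta=0$, then pairing with $\zeta$ gives $\eta\cdot a=0$, hence $S\eta=0$, and hence $\eta=0$. So $S+aa^T$ is invertible, and replacing $S$ by it does not change the right side of (\ref{eq.form}).
\end{proof}

\subsection{Recovering the objective}

\begin{lemma}
\label{lem.quadratic}
If $m\geq4$, then $f$ is a quadratic objective.
\end{lemma}

\begin{proof}
Let $Q=S^{-1}$, $q(X)=X^TQX$ and $\ell=Qa$. Take a generic $X\in W$ near $X^0$ and let $\xi=dF(X)$, so that $\xi\cdot a\neq0$ and $\ell(X)\neq0$. Multiplying (\ref{eq.form}) by $Q$ shows that $\xi$ is a combination of $QX$ and $\ell$. Since $\xi\cdot X=0$, it is parallel to the form $\theta(X)$ of (\ref{eq.theta}).

Now return to $V$, and extend $q$ and $\ell$ to it by the projection along $K$. By analyticity, $\theta$ is parallel to $dF$ on all of $C$, so $\theta=\mu\,dF$ for an analytic function $\mu$ on $C$. We must show that $\ell$ and $\mu$ have no zeros there. Differentiating at $X$, we get for $Y,Z\in\ker\ell$,
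\begin{equation}
\label{eq.second}
\ell(X)\,Y^TQZ=(d\mu\cdot Y)(dF\cdot Z)+\mu\,Y^THZ .
\end{equation}
The form $q$ has rank $m$, so its restriction to $\ker\ell$ has rank at least $m-2\geq2$. By (\ref{eq.second}), $\mu(X)\neq0$ wherever $\ell(X)\neq0$.

Suppose $\ker\ell$ meets $C$. Choose $X^1\in C\cap\ker\ell$ with $q(X^1)\neq0$. Then $\theta(X^1)\neq0$, so $\mu$ has constant sign near $X^1$. By the bound on the rank, there is $Y^1\in\ker\ell$ that is $Q$-orthogonal to $X^1$ and has $q(Y^1)\neq0$. For $X$ near $X^1$, add a small multiple of $X^1$ to $Y^1$ to get $Y\in\ker\ell$ with $X^TQY=0$. Then $\theta(X)\cdot Y=0$, so $Y\in T(X)$, and (\ref{eq.second}) gives
\[ \ell(X)\,q(Y)=\mu(X)\,Y^TH(X)Y . \]
The left side takes both signs as $X$ varies. The right side does not, since $H(X)$ is negative semidefinite on $T(X)$. So $\ell$ has no zero in $C$.
\end{proof}

The cases $m=2$, $m=3$ and $m\geq4$, together with Lemma \ref{lem.sufficient}, prove our main result.

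\begin{theorem}
\label{thm.main}
An objective is rational if and only if it is flat, a 2-player objective, or a quadratic objective.
\end{theorem}

If $n\geq3$, a flat objective is constant on some segment. So is a 2-player objective, since $\ker\pi\neq0$. This gives:

\begin{corollary}
\label{cor.strict}
Let $f$ be an objective in $n\geq3$ variables that is constant on no segment, e.g., a strictly concave one. Then $f$ is rational if and only if it is a quadratic objective.
\end{corollary}

\section{Rational Objectives for the Game ADNB}
\label{sec.ADNB}

By Corollary \ref{cor.strict}, logarithmic programs with many players owe their rationality to their constraints. We now fix the constraints of the linear market and determine which objectives they make rational.

A {\em market} has $n$ players, any number of divisible goods in unit supply, and rational utilities $u_{ij}\geq0$. Its feasible set, which is that of the game \ADNB, is
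\[ \CN=\Big\{v : v_i=\sum_ju_{ij}x_{ij} \mbox{ for some } x\geq0 \mbox{ with } \sum_ix_{ij}\leq1 \mbox{ for all } j\Big\}. \]
A {\em separable objective} is a function $f(v)=\sum_if_i(v_i)$ on a product $U$ of open intervals $I_i\subseteq(0,\infty)$, where each $f_i$ is analytic and $f_i'>0>f_i''$. Separability is the form taken by bargaining solutions that are consistent under the removal of players \cite{Len}. We call $f$ {\em rational on markets} if, whenever it attains its maximum over $\CN\cap U$, the maximizer is rational and of size polynomial in the size of the $u_{ij}$. A rational optimal allocation is then obtained by solving an LP.

Let $\sigma$ be a nonzero integer. We say that $f$ has {\em type $\sigma$} if, after multiplying it by a positive constant, there are rational numbers $a_i$ and $c_i$ such that
\begin{equation}
\label{eq.type}
v_i=c_i+a_i\,f_i'(v_i)^{-\sigma}\qquad\mbox{for all $i$ and all } v_i\in I_i .
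\end{equation}
By concavity, every $a_i$ has the sign of $\sigma$. Up to an additive constant, $f$ is then
\[ \sum_ia_i\log(v_i-c_i)\ \ \mbox{ if }\sigma=1,\qquad
\frac{\sigma}{\sigma-1}\sum_ia_i\Big(\frac{v_i-c_i}{a_i}\Big)^{1-1/\sigma}\ \ \mbox{ otherwise}. \]
For $\sigma>0$ and $c=0$ these are weighted $\alpha$-fair objectives \cite{MW} with $\alpha=1/\sigma$.

\begin{lemma}
\label{lem.type}
An objective of type $\sigma$ is rational on markets.
\end{lemma}

\begin{proof}
Let $v$ be the maximizer, $x$ an allocation that gives it, and $y=\nabla f(v)$. Since $U$ is open, $v$ maximizes $y\cdot v$ over $\CN$. So each good $j$ that someone values goes entirely to players with the largest $y_iu_{ij}$. Join player $i$ to good $j$ if $u_{ij}x_{ij}>0$, and consider a connected component, with player set $B$. For $i\in B$ we have $y_i=\lambda p_i$, where $\lambda>0$ is common to the component and $p_i$ is a product of at most $n$ ratios of utilities. Moreover,
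\begin{equation}
\label{eq.budget}
\sum_{i\in B}p_iv_i=b,
\end{equation}
where $b$ is the sum of $\max_{i\in B}p_iu_{ij}$ over the goods of the component. By (\ref{eq.type}), $v_i=c_i+a_ip_i^{-\sigma}\lambda^{-\sigma}$. So (\ref{eq.budget}) is a rational linear equation in $\lambda^{-\sigma}$, whose leading coefficient is nonzero since the $a_i$ have a common sign. Hence $\lambda^{-\sigma}$ and the $v_i$ are rational and of polynomial size.
\end{proof}

The number $\lambda$ itself, and so the level of prices, can be irrational when $|\sigma|\geq2$.

The converse rests on a fact about rational functions of one variable. In its application, $b$ will be the income of a group of players and $s_i$ will be the part spent on player $i$.

\begin{lemma}
\label{lem.four}
Let $s_1,\ldots,s_4\in\R(b)$ have sum $b$ and positive derivatives on some interval. Suppose that for every $B\subseteq\{1,2,3,4\}$ and $i\in B$, the function $s_i$ is a rational function of $\sum_{j\in B}s_j$. Then every $s_i$ is affine in $b$.
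\end{lemma}

\begin{proof}
We first consider three functions $s_1,s_2,s_3$ with the corresponding properties, and claim that either all are affine, or none is affine and each $s_i/b$ tends to $1$ or $-1$ as $b\to\infty$.

The degree of a nonconstant $s\in\R(b)$ is its number of poles on the Riemann sphere, and equals $[\R(b):\R(s)]$. Let $r_i=b-s_i$. Then $\deg r_i\geq\deg s_i-1$, and $s_j\in\R(r_i)$ for $j\neq i$. Let $\{i,j,k\}=\{1,2,3\}$, and suppose that $r_i$ and $r_j$ both have degree at least 2. If $\R(s_k)=\R(r_i)$, then $\R(r_j)$ contains both $s_i$ and $r_i$, hence $b$, which is impossible. So $\deg s_k\geq2\deg r_i$, and
\[ \deg r_k\geq2\deg r_i-1>\deg r_i . \]
Now $r_k$ and $r_j$ both have degree at least 2, and the same argument gives $\deg r_i>\deg r_k$, a contradiction. So we may assume that $r_2$ and $r_3$ have degree 1.

If both are affine, so are all the $s_i$. Otherwise, say $r_2$ has a finite pole. If $r_3$ were affine, its slope would lie in $(0,1)$, and $r_1=2b-r_2-r_3$ would have degree 2. But $s_3\in\R(r_1)$ would have degree 1, which is impossible. So $r_2$ and $r_3$ both have a finite pole, and both are bounded at infinity. Then $s_2$ and $s_3$ are not affine, and $s_2/b,\,s_3/b\to1$. Also $s_1/b\to-1$, and $s_1$ is not affine because it increases somewhere. This proves the claim.

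Given four functions, the claim applies to every triple $(s_i,\,s_j,\,s_k+s_l)$ with distinct indices. Suppose some $s_i$ is not affine. Then none is, so every such triple falls in the second case. But $s_1/b$, $s_2/b$ and $(s_1+s_2)/b$ cannot all have limits in $\{1,-1\}$.
\end{proof}

\begin{lemma}
\label{lem.converse}
If $n\geq4$ and $f$ is rational on markets, then $f$ has type $\sigma$ for some nonzero integer $\sigma$.
\end{lemma}

\begin{proof}
Let $g_i$ be the inverse function of $f_i'$. Fix $v^0\in U$ and let $p^0=\nabla f(v^0)$. Let $B$ be a nonempty set of players. For $p$ near $p^0$ and $b$ near $\sum_{i\in B}p_i^0v_i^0$, the equation $\sum_{i\in B}p_ig_i(\lambda p_i)=b$ has an analytic solution $\lambda$ near 1. For $i\in B$, put $v_i^B(p,b)=g_i(\lambda p_i)$.

For rational $p$ and $b$, consider the following market. One good has utility $b/p_i$ to each $i\in B$ and none to the others. Each player $i\notin B$ has a good that only she values, with a fixed rational utility in $I_i$. By the KKT conditions, the optimal utility of $i\in B$ is $v_i^B(p,b)$. So $v_i^B\in\Q(p,b)$ by Lemma \ref{lem.arith}.

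Fix a generic $p$ and let $s_i(\lambda)=p_ig_i(\lambda p_i)$. These functions have negative derivatives, and $s_i=p_i\,v_i^B(p,\sum_{j\in B}s_j)$ for $i\in B$. Take any four players and use the sum of their $s_i$ as the variable. Lemma \ref{lem.four} shows that their $s_i$ are affine functions of one another. So for all $i$ and $j$, the ratio $g_i'(\lambda p_i)/g_j'(\lambda p_j)$ does not depend on $\lambda$, and by continuity this holds for every $p$ near $p^0$. Its logarithmic derivative at $\lambda=1$ gives
\[ \frac{p_i\,g_i''(p_i)}{g_i'(p_i)}=\frac{p_j\,g_j''(p_j)}{g_j'(p_j)} . \]
As $p_i$ and $p_j$ vary independently, both sides equal a real constant, which we call $-\sigma-1$. By analyticity, $g_i'(y)=-\kappa_iy^{-\sigma-1}$ on the whole domain of $g_i$, with $\kappa_i>0$.

Now take $B=\{i,j\}$. The functions
\[ \gamma=\frac{\partial v_i^B/\partial b}{\partial v_j^B/\partial b}=\frac{\kappa_i}{\kappa_j}\Big(\frac{p_i}{p_j}\Big)^{-\sigma}
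\qquad\mbox{and}\qquad v_i^B-\gamma\,v_j^B \]
lie in $\Q(p,b)$. From the first, $\sigma$ is an integer and $\kappa_i/\kappa_j$ is rational. If $\sigma=0$, the second would be a constant minus $\kappa_i\log(p_i/p_j)$, which is not a rational function. So $\sigma\neq0$ and $g_i(y)=c_i+(\kappa_i/\sigma)y^{-\sigma}$. The second function is then $c_i-\gamma c_j$, and since $\gamma$ is not constant, $c_i$ and $c_j$ are rational. Finally, multiplying $f$ by a suitable positive constant makes $\kappa_1=1$, and then (\ref{eq.type}) holds with $a_i=\kappa_i/\sigma$ rational.
\end{proof}

Lemmas \ref{lem.type} and \ref{lem.converse} together give:

\begin{theorem}
\label{thm.ADNB}
A separable objective for $n\geq4$ players is rational on markets if and only if it has type $\sigma$ for some nonzero integer $\sigma$.
\end{theorem}

The bound $n\geq4$ is sharp. Let $f_1=f_3=\log$, and define $f_2$ near $v_2=6$ by
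\[ (v_2-20+t)(v_2-20+2t)=-24,\qquad t=1/f_2'(v_2)\ \mbox{ near } 10 . \]
Here $dt/dv_2=1$ at $v_2=6$, so $f_2''<0$ nearby. In a component made up of player 2 and $k$ other players, (\ref{eq.budget}) reads $p_2(v_2+kt)=b$. For $k=0$ it gives $v_2$. For $k=1,2$ it gives one of the two factors above, hence the other, hence $v_2$, $t$ and the remaining utilities. A component without player 2 is handled as in Lemma \ref{lem.type}. So this objective is rational on markets, although it has no type.

\section{2-Player Games with a Curved Frontier}
\label{sec.curved}

We now keep the objective of Nash and Kalai and let the feasible set be nonlinear. Fix a compact convex set $\CN\subseteq\R_+^2$ and clouts $w_1,w_2$. We call the game {\em rational} if, for every rational $c\in\CN$ that makes it feasible, the solution is rational and of size polynomial in the size of $c$. The circle game of \cite{Va09} is solved by an equation of degree 4. No other analytic curve brings the degree down to 1.

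\begin{theorem}
\label{thm.curved}
If a 2-player game is rational, then every analytic arc in its Pareto frontier is a line segment.
\end{theorem}

\begin{proof}
Otherwise the frontier contains the graph $v_2=\varphi(v_1)$ of an analytic function with $\varphi'<0$ and $\varphi''<0$. The point $(t,\varphi(t))$ is the solution for those $c\in\CN$ below it that lie on the line
\[ L_t:\qquad w_1(\varphi(t)-c_2)+w_2\,\varphi'(t)(t-c_1)=0 . \]
By the implicit function theorem, the solution $v(c)$ is analytic on a small open disk in $\CN$ just below the arc. By Lemma \ref{lem.arith}, $v_1(c)=P_1(c)/P_2(c)$ for coprime polynomials $P_1$ and $P_2$.

Let $t$ range over a short interval on which $L_t$ meets the disk. The polynomial $P_1-tP_2$ vanishes on a segment of $L_t$, and hence on all of $L_t$. Since $\varphi''<0$, the lines $L_t$ and $L_{t'}$ have different slopes for $t<t'$, and they meet in a common zero of $P_1$ and $P_2$. There are finitely many common zeros, and the meeting point depends continuously on $(t,t')$. So all the lines pass through a single point $a=(a_1,a_2)$.

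Substituting $c=a$ in the equation of $L_t$ gives a differential equation for $\varphi$. On an interval where $t\neq a_1$, it integrates to
\[ (t-a_1)^{w_1}(\varphi(t)-a_2)^{w_2}=\kappa\neq0 . \]
The points $a$, $c$ and $v(c)$ are collinear, so $v(c)-a=\rho(c)(c-a)$ for a rational function $\rho$. Therefore
\[ \rho(c)^{w_1+w_2}\,(c_1-a_1)^{w_1}(c_2-a_2)^{w_2}=\kappa . \]
Counting the factors $c_1-a_1$ on the left shows that $w_1+w_2$ divides $w_1$, which is impossible.
\end{proof}

If the constraints of a game are written with polynomials, exponentials and logarithms, with or without auxiliary variables, then its frontier is a finite union of points and analytic arcs \cite{DM}. So such a game can be rational only if its frontier is that of a polygon.

With infinitely many pieces, on the other hand, NB2 $-$ LNB2 does contain a rational game. Let $\CN$ be the convex hull of $(0,0)$, $(0,1)$ and the points $(2^{-k},1-4^{-k})$ for $k\geq0$. It is not a polygon, and membership in it can be checked in polynomial time. Let $c$ be a disagreement point of size $L$ that makes the game feasible, and let $\Delta$ be the largest gain that player 1 can have while player 2 gets at least $c_2$. The frontier at height $c_2$ lies on one of the first $O(L)$ edges, so $\Delta\geq2^{-O(L)}$. The first-order condition at the solution gives $v_1-c_1\geq\Delta\,w_1/(w_1+w_2)$. So the solution also lies on one of the first $O(L)$ edges, and by Theorem \ref{thm.Va} it is rational and of polynomial size.

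\end{document}
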